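# Merge-Aggregate: Which Aggregation Rules Can Break the Quadratic Barrier in Secure Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure aggregation lets a server learn the sum of $N$ users' vectors with nearly linear overhead. Many useful rules, such as a maximum, a majority vote or a median, are not sums. They can still be computed privately through one secure sum if users encode their inputs locally, but general encodings have length at least linear in $N$, which brings back the quadratic overhead. We determine exactly when this can be avoided, for all symmetric rules with fixed input and output alphabets. If the rule is a product in a commutative monoid of bounded size, our protocol Merge-Aggregate needs $O(1)$ bits per user for any fixed error. It is information-theoretic, needs no setup, and tolerates colluders and dropouts totalling almost half of the users. Every other rule needs $\Omega(N)$ bits per user in any scheme without setup, even if nobody colludes or drops out. We also prove that the coordinate-wise majority or median of $d$-dimensional updates needs $\Omega(Nd)$ bits per user with any trusted setup, as soon as one user may collude with the server.

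## I. Introduction

In federated learning, a server combines updates from many users and should learn only the combined result. When the result is a sum, this task is secure aggregation. The protocol of Bonawitz et al. [2] has overhead quadratic in the number of users $N$. So, Güler and Avestimehr [1] reduced it to $O(N\log N)$ with Turbo-Aggregate, and secure summation is now regarded as a scalable service.

A sum, however, is often not what the system should release. Sign-based training uses a majority vote [8], and training that must withstand outliers uses a median or a trimmed mean [9]. The authors of [1] close by asking whether their protocol can be used to make such resilient aggregation scalable too.

The most direct way to use a summation protocol is to leave it unchanged. Each user maps its input to a random vector, the vectors are added securely, and the server decodes the total. The total must reveal the desired output and nothing else. Summing the votes is therefore not a private majority vote, because it reveals the tally. Every function is now known to have a private encoding of this kind when the server acts alone [12]. But the general encodings reserve separate coordinates for each user, so $N$ users each submit $\Omega(N)$ bits.

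This paper asks which rules can keep the nearly linear overhead. We call a rule *mergeable* if its output amounts to a summary of bounded size, built from the inputs by an associative and commutative operation. We prove four results.

1. Every mergeable rule can be computed by one secure sum whose length does not depend on $N$. This needs no setup and holds whenever honest surviving users form a majority by a constant margin.
2. No other symmetric rule on fixed alphabets can be computed without setup by a sum of length $o(N)$. The total submitted is thus either $O(N)$ or $\Omega(N^2)$ bits, with nothing in between.
3. For the majority vote and the median in dimension $d$, the total is $\Omega(N^2d)$ bits even with an arbitrary trusted setup, if one user may collude.
4. If one designated user is honest and survives, mergeable rules achieve error $2^{-\lambda}$ with $\mathrm{poly}(\lambda)$ bits per user, against any number of other colluders and dropouts.

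The boundary can be surprising. Reporting whether zero, one, or at least two users raised an alarm takes $O(1)$ bits per user. Reporting only whether at least two did takes $\Omega(N)$.

Merge-Aggregate has three main components. The first is a system of counters that becomes uniform noise when any one counter overflows. The second is a virtual committee, whose members independently guess their parts in an interactive protocol. The counters erase every collection of guesses that does not belong to a correct execution. The third is a supply of decoys, which hides how many users took part in the committee.

The converses rest on one observation. A sum of $o(N)$ bits carries almost no information about a typical user's summand. The server can therefore remove that user from the sum without knowing what the user sent, and insert a different input.

## II. Related Work

The cost of secure summation has been reduced further in [3]–[5], and its information-theoretic limits are studied in [6], [7]. These works concern the sum itself. Nonlinear rules can also be evaluated by dedicated interactive protocols, as in [10].

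Reductions to one secure sum were formalized as *additive randomized encodings* by Halevi, Ishai, Kushilevitz and Rabin [11]. Bitansky, Erabelli, Garg and Ishai [12] proved that every function has a statistically private one. Encodings that withstand collusion have been built from obfuscation [11], [13]. The residual information that colluders inevitably obtain from non-interactive protocols was identified in [14], [15].

Chen et al. [16] prove lower bounds for recovering a whole histogram under secure aggregation, where the output is itself long. Our bounds hold for one-bit outputs. Holmgren and Wu [17] prove lower bounds for decomposable randomized encodings, a different model in which the server sees every message. To our knowledge, no characterization of the rules with short additive encodings was known.

We borrow several ideas. The term "mergeable" comes from [18], and Lemma 1 is a classical decomposition of commutative monoids [19]. A single capped counter is encoded by matrix rank in [11]; we couple many counters using the subspaces that define slice rank [20]. The committee uses the BGW protocol [21], Shamir sharing [22], and the principle that pairwise consistent views form an execution [23]. Poisson decoys appear in the shuffle model of differential privacy [24]. The converses use a standard averaging of mutual information [25], and are related in spirit to the reduction of many-player protocols to linear sketches [26].

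## III. System Model

### A. Aggregation Rules

User $i\in[N]$ holds an input $x_i$ from a finite alphabet $\mathcal X$, for example a quantized model coordinate. An *aggregation rule* is a symmetric function $f:\mathcal X^N\to\mathcal Y$.

A commutative monoid is a set with an associative, commutative product and an identity element. The rule $f$ is **mergeable with $s$ states** if there are a commutative monoid $M$ with $|M|\le s$ and a map $\varphi:\mathcal X\to M$ such that

$$f(x)=f(x')\iff \prod_{i=1}^N\varphi(x_i)=\prod_{i=1}^N\varphi(x_i').$$

For $H\subseteq[N]$, we write $\varphi(x_H)=\prod_{i\in H}\varphi(x_i)$. Examples include modular and capped sums, the list of the $k$ largest inputs, the set of subset sums below a fixed bound, and products in a finite commutative ring.

### B. One-Sum Schemes and Key Parameters

A *scheme* consists of a finite abelian group $G$, discrete random keys $\kappa_0,\dots,\kappa_N$ independent of the inputs, encoders $E_i(x_i,\kappa_i)\in G$, and a decoder $D$. The server holds $\kappa_0$. User $i$ holds $\kappa_i$, which includes its private coins. A secure summation protocol gives the server

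$$S=\sum_{i=1}^N E_i(x_i,\kappa_i).$$

The scheme is *setup-free* if $\kappa_1,\dots,\kappa_N$ are independent given $\kappa_0$. This allows public randomness. All parties follow the protocol, and the sets of colluding and dropped users do not depend on the keys. Distances between distributions are in total variation. There are three key parameters.

1. *Robustness guarantee.* For every input, $D(\kappa_0,S)=f(x)$ with probability at least $1-\varepsilon$. Our converses assume only this. Our protocols also recover $\varphi(x_{\mathcal U})$ when only a set $\mathcal U$ of users survives.

2. *Privacy guarantee.* A server colluding with a set $\mathcal T$ can replace the encodings of $\mathcal T$. It therefore learns the *residual rule* $f(x_H,\cdot)$, where $H=[N]\setminus\mathcal T$. The scheme is private against $\mathcal T$ if any two inputs that agree on $\mathcal T$ and have the same residual rule give laws of $(\kappa_0,\kappa_{\mathcal T},S)$ within distance $\varepsilon$. For $\mathcal T=\varnothing$, the residual rule is just $f(x)$. We call $\varepsilon$ the *error*.

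3. *Aggregation overhead.* The *length* is $\ell=\log_2|G|$. Every user submits an element of $G$, so the summation protocol is given $N\ell$ bits.

A summation protocol over a prime field, such as [1], can handle any $G$, one cyclic factor at a time. To add modulo $q$, each user lifts its residue to $\{0,\dots,q-1\}$ and adds $q$ times a uniform nonnegative integer below $N/\varepsilon$. This hides the carry up to distance $\varepsilon$ and needs a field of size $O(qN^2/\varepsilon)$.

### C. State of the Art

Short encodings are known for particular rules, including group sums, maxima and capped sums [11]. The general constructions [11]–[13] have length at least linear in $N$. Our goal is to find all rules for which a shorter encoding exists.

## IV. The Merge-Aggregate Protocol

We first simplify the monoid and then describe the three components. Appendix A gives an example, and Appendix B proves the lemmas.

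### A. Separating invertible and nilpotent inputs

In a monoid with an absorbing element $0$, an element is *nilpotent* if one of its powers is $0$.

**Lemma 1.** *Let $|M|\le s$. There are homomorphisms $\pi_m:M\to M_m$, one for each $m\in M$, that together separate the elements of $M$. Each $M_m$ is a commutative monoid with an absorbing element $0\ne1$ and at most $s$ nonzero elements. Each of its elements is invertible or nilpotent, and any product of $s$ nilpotent elements is $0$.*

The protocol runs independently for each $M_m$ and concatenates the vectors. We describe one factor $M_m$, with group of invertible elements $\Gamma$.

Invertible inputs can be combined directly in $\Gamma$. The difficulty lies with nilpotent inputs. Different factorizations of a nonzero element must look alike, and a zero caused by two users must look like a zero caused by $N$ users.

### B. Counters that are erased on overflow

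Fix caps $c\in\mathbb N^r$ and an integer $\lambda\geq1$. For $v\in\mathbb N^r$, write $\langle v\rangle=v$ if $v\le c$ coordinate-wise. Otherwise write $\langle v\rangle=\infty$ and say that $v$ *overflows*.

Let $W_j=\mathbb F_2^{(2c_j+1)\lambda}$ and $W=W_1\otimes\cdots\otimes W_r$. To encode $v$, let $A_j$ be the span of $2\lambda v_j$ independent uniform vectors of $W_j$, and set

$$L=\sum_{j=1}^r W_1\otimes\cdots\otimes A_j\otimes\cdots\otimes W_r. \tag{1}$$

The encoding $\mathrm{Cnt}(v)$ is a list of $\dim W+\lambda$ independent uniform vectors of $L$.

**Lemma 2.** *The encoding has the following properties.*

1. *The sum of independent copies of $\mathrm{Cnt}(v)$ and $\mathrm{Cnt}(v')$ has the law of $\mathrm{Cnt}(v+v')$.*
2. *If $v$ overflows, $\mathrm{Cnt}(v)$ is within $2^{-\lambda}$ of uniform.*
3. *The value $\langle v\rangle$ can be read from $\mathrm{Cnt}(v)$, except with probability $(r+1)2^{-\lambda}$.*

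### C. Guessing an execution of a virtual committee

Consider $K=2t+1$ virtual parties, called *seats*. We use the following theorem of Ben-Or, Goldwasser and Wigderson [21].

> Every function of $K$ inputs from finite sets has a protocol over private channels in which all parties obtain the output without error. For any set of at most $t$ parties that follow the protocol, the law of their joint view depends only on their inputs and the output. The message pattern is fixed, messages are vectors over a finite field with more than $K$ elements, and random tapes are uniform on finite sets.

Apply this to the product of $K$ elements of $M_m$. Fix distinct nonzero field elements $\alpha_1,\dots,\alpha_K$, and append two rounds. For each pair $i<j$, let $\tau_{ij}$ be their BGW transcript.

- Seat $i$ sends seat $j$ a uniform vector-valued polynomial $p_{ij}$ of degree at most $t$ with $p_{ij}(0)=\tau_{ij}$.
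- Both $i$ and $j$ then send the share $p_{ij}(\alpha_l)$ to every other seat $l$.

The extended protocol has the same privacy property. A set of at most $t$ seats either knows $\tau_{ij}$ already or sees at most $t$ shares of it.

A *state* $\sigma_j$ of seat $j$ consists of an input, a random tape, and an arbitrary value for each incoming message. It determines the outgoing messages and an output. Let $e_{ji}(\sigma_j)$ be the resulting two-way transcript with seat $i$. The state is *accepting* if all of the following hold:

- its output is nonzero;
- each polynomial it received has the right constant term;
- the two copies of each share it received agree.

We use three kinds of counters.

1. **Seat counters.** Each seat has a counter with cap $1$. An accepting state adds $1$ to the counter of its seat. Any other state adds $2$ to it and nothing elsewhere.

2. **Output counters.** Each nonzero $z\in M_m$ has a counter with cap $K$. An accepting state adds $1$ to the counter of its output.

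3. **Consistency counters.** There is a counter $(j,\xi)$ for every seat $j$, every nonempty $A\subseteq[K]\setminus\{j\}$, and every tuple $\xi=(\xi_i)_{i\in A}$ of transcripts with $j$. Define
$$\mu_\xi(\sigma_j)=|\{i\in A:e_{ji}(\sigma_j)=\xi_i\}|.$$
The cap $c_{j,\xi}$ is the maximum of $\mu_\xi$ over all accepting states of $j$, with any input. An accepting state of $i\in A$ adds $1$ if $e_{ij}(\sigma_i)=\xi_i$. An accepting state of $j$ adds $c_{j,\xi}-\mu_\xi(\sigma_j)$.

For $z\in M_m$, let $V(z)$ be the counter vector of a uniformly random seat in a uniformly random state with input $z$.

**Lemma 3.** *Let $n>t$, and let $V(z_1),\dots,V(z_n)$ be independent.*

1. *The law of $\langle V(z_1)+\dots+V(z_n)\rangle$ depends only on $n$ and $z=z_1\cdots z_n$. Denote it by $\Lambda_{n,z}$.*
2. *The law $\Lambda_{n,0}$ is the point mass at $\infty$.*
3. *If $t<n,n'\le K$ and $z\ne z'$, then $\Lambda_{n,z}\ne\Lambda_{n',z'}$.*

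### D. Decoys and the overall Merge-Aggregate protocol

Users take part in the committee through *tokens*, each with a value in $M_m$. Suppose at least $(\frac12+\gamma)N$ users are honest and survive. We add enough decoy tokens that these users hold more than $t$ tokens, and few enough that fewer than $K$ decoys exist in total. The committee experiment is repeated $Q$ times.

**Algorithm 1: Merge-Aggregate, for one factor $M_m$.**

User $i$, with $z_i=\pi_m(\varphi(x_i))$, does the following.

1. Create a Poisson number of tokens of value $1$, with mean $K/((1+\gamma)N)$.
2. If $z_i$ is invertible, set $g_i=z_i$. Otherwise set $g_i=1$ and create one more token, of value $z_i$.
3. For each token, draw a fresh uniform $\rho\in\Gamma$. Multiply the token's value by $\rho$ and multiply $g_i$ by $\rho^{-1}$.
4. For each $q\in[Q]$, draw a fresh $V(z)$ for every token, where $z$ is its value. Let $v_{i,q}$ be the sum of these vectors.
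5. Submit $(g_i,\mathrm{Cnt}(v_{i,1}),\dots,\mathrm{Cnt}(v_{i,Q}))$.

The server does the following.

6. From the secure sum, read $g=\prod_i g_i$ and the $Q$ values $\langle\sum_i v_{i,q}\rangle$.
7. Among the laws $\Lambda_{n,z}$ with $t<n\le K$, find one closest to the empirical law of these values. Output $gz$.

## V. Theoretical Guarantees of Merge-Aggregate

**Theorem 1.** *For all $s$ and $\gamma,\varepsilon>0$ there is a constant $\ell_0$ with the following property. Let $N$ be arbitrary and let $f$ be mergeable with $s$ states. For every set $H$ of at least $(\frac12+\gamma)N$ users, let $S_H$ be the sum of their encodings. With no setup, Merge-Aggregate achieves:*

1. *robustness: the server recovers $\varphi(x_H)$ from $S_H$ with probability at least $1-\varepsilon$;*
2. *privacy: if $\varphi(x_H)=\varphi(x'_H)$, the two laws of $S_H$ are within distance $\varepsilon$;*
3. *length at most $\ell_0$.*

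**Remark 1.** Part 1 applies to the survivors, and part 2 to the honest survivors. The theorem thus allows $(\frac12-\gamma)N$ colluders and dropouts in total.

Once $|H|\ge s|\mathcal X|$, the value $\varphi(x_H)$ reveals no more than the residual rule. To see this, let $x_H,x'_H$ have equal residual rules, products $m,m'$, and most frequent letters $a,a'$. Put $e=\varphi(a)^{N\cdot s!}$ and $e'=\varphi(a')^{N\cdot s!}$. Each of these letters occurs at least $s$ times, so $me=m$ and $m'e'=m'$. Equality of the residual rules gives $me=m'e$ and $me'=m'e'$. Hence $m=m'e=m'e'e=me'e=me'=m'$.

*Proof.* See Appendix B. ∎

The next theorem shows that mergeability is necessary, even with no dropouts and no collusion.

**Theorem 2 (Converse).** *Let $p=|\mathcal Y|!$. Suppose $f$ has a setup-free scheme with error at most $1/20$ that is private against the server alone. Then either $f$ is mergeable with $(2p)^{|\mathcal X|}$ states, or*

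$$\ell\ \ge\ \frac{N}{600\,p\,|\mathcal X|}-1.$$

*Proof.* See Appendix C. ∎

Together, the two theorems give the characterization.

**Corollary 1.** *Fix $\mathcal X$, $\mathcal Y$ and $0<\varepsilon\le1/20$. For a sequence of symmetric rules $f_N:\mathcal X^N\to\mathcal Y$, the following are equivalent.*

1. *The rules are mergeable with $O(1)$ states.*
2. *They have setup-free schemes of length $o(N)$ and error $\varepsilon$, private against the server alone.*
3. *For every $\gamma\in(0,\frac12)$ and all large $N$, they have setup-free schemes of length $O(1)$ and error $\varepsilon$, private against every set of at most $(\frac12-\gamma)N$ colluders.*

One might hope to avoid the barrier with correlated keys from an offline phase. For the rules used in resilient training, a single colluder defeats every such setup.

**Theorem 3 (Converse with arbitrary setup).** *Let $\mathcal X=\{0,1\}^d$, and let $f$ apply a function $\psi$ to the number of ones in each coordinate. Suppose that, for some $1\le\theta\le N-2$,*

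$$\psi(\theta-1)\ne\psi(\theta)=\psi(\theta+1)=\psi(\theta+2).$$

*Put $n=2\min\{\theta,N-\theta-1\}$. Every scheme with error at most $10^{-3}$ that is private against each single user satisfies*

$$\ell\ \ge\ d\left(\frac n{10}-\log_2(n+1)\right),$$

*whatever the joint law of the keys.*

**Remark 2.** For the majority vote or median with $N$ odd, $n=N-3$. For the mean trimmed by $b\ge2$ inputs at each end, $n=2(b-1)$.

The dependence on $N$ in both converses also holds for computational privacy. The proof of Theorem 2 uses only tests that add or subtract $O(p)$ fresh encodings and run the decoder. Appendix D ends with an efficient attack for Theorem 3 with $d=1$.

*Proof.* See Appendix D. ∎

### A. Merge-Aggregate with an anchor

The constant in Theorem 1 is very large: our construction is doubly exponential in a power of $1/\varepsilon$. The cost comes from the virtual committee. If user 1, called the *anchor*, neither colludes nor drops out, it can replace the committee. It guesses the nilpotent inputs itself, and the counters erase any guess that is too small.

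**Theorem 4.** *Let $f$ be mergeable with $s$ states, and let $\lambda\ge1$. There is a setup-free scheme of length $(2s\lambda)^{O(|\mathcal X|)}$ that satisfies parts 1 and 2 of Theorem 1, with $\varepsilon=2^{-\lambda}$, for every set $H$ containing the anchor.*

**Remark 3.** Every symmetric rule is mergeable with $(N+1)^{|\mathcal X|}+1$ states. To see this, identify histograms that have the same size and the same residual rule, and identify all histograms of size above $N$. For fixed $\mathcal X$, Theorem 4 therefore gives length polynomial in $N$ on the expensive side of the dichotomy.

*Proof.* See Appendix E. ∎

## VI. Conclusion

We characterized the symmetric rules on fixed alphabets that one secure sum can compute privately, without setup, at subquadratic overhead. They are exactly the mergeable rules, and these need only a constant number of bits per user. Majority votes and medians need $\Omega(Nd)$ bits per user against one colluder, whatever the setup. A scalable system for these rules must therefore leak more than the residual rule, or go beyond a single use of secure summation.

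The results have limits. The converses bound the length of the summed vector, and do not apply to general interactive protocols. Theorem 1 is a classification result, and its constant is far from practical. We do not know whether that constant can be made polynomial in $1/\varepsilon$, or whether the honest majority can be removed without an anchor.

## Appendix

### A. An Illustrative Example

Consider multiplication modulo $8$. Odd inputs are invertible and even inputs are nilpotent.

The inputs $(2,2,1,\dots,1)$ and $(4,3,1,\dots,1)$ both have product $4$. In each case $g$ is a uniform odd residue and the tokens have product $4g^{-1}$. By Lemma 3, the only visible difference is that the first input creates one more token. The decoys hide this difference.

The inputs $(2,4,1,\dots,1)$ and $(2,2,\dots,2)$ both have product $0$. Their token counts differ by $N-2$, which a bounded number of decoys cannot hide. But with high probability the first input has more than $t$ tokens, and so does the second. Every repetition then overflows, and the server sees nearly uniform noise in both cases.

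### B. Proof of Theorem 1

**Proof of Lemma 1.** Fix $m\in M$. Let $e_m$ be the product of all idempotents $e$ with $em=m$. Then $e_m$ is idempotent and $e_mm=m$.

Let $M_m$ consist of a new symbol $0$ and the elements of $e_mM$ that divide $m$. Multiply as in $M$, replacing any product that does not divide $m$ by $0$. A multiple of a non-divisor is a non-divisor, so $M_m$ is a monoid with identity $e_m$. For the same reason, we obtain a homomorphism by setting $\pi_m(u)=e_mu$ if this divides $m$, and $\pi_m(u)=0$ otherwise.

Let $u\in M_m$ be nonzero, and let $e$ be its idempotent power in $M$. If $e$ does not divide $m$, then $u$ is nilpotent in $M_m$. If $e$ divides $m$, then $em=m$, so $ee_m=e_m$. Since $e\in e_mM$, this gives $e=e_m$, and $u$ is invertible.

Suppose a product of $s$ nilpotent elements is nonzero. Two of its $s+1$ partial products then coincide. This gives $y=yn$ with $y\ne0$ and $n$ nilpotent, which is impossible.

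Finally, suppose $\pi_m(m')=\pi_m(m)$ and $\pi_{m'}(m)=\pi_{m'}(m')$. Then $e_mm'=m$ and $e_{m'}m=m'$, so $m=e_me_{m'}m=e_{m'}m=m'$. ∎

**Proof of Lemma 2.** Independent uniform vectors from subspaces $L$ and $L'$ add to a uniform vector of $L+L'$. If $L$ and $L'$ have the form (1), then so does $L+L'$, with factors $A_j+A_j'$. This proves part 1.

Recall that $k$ uniform vectors of $\mathbb F_2^w$ are dependent with probability at most $2^{k-w}$, and fail to span with probability at most $2^{w-k}$. If $v_j>c_j$, then $A_j$ is generated by at least $\dim W_j+\lambda$ vectors. Except with probability $2^{-\lambda}$, we then have $A_j=W_j$ and hence $L=W$. This proves part 2.

If $v\le c$, each $A_j$ is generated by at most $\dim W_j-\lambda$ vectors. Thus $L^\perp=A_1^\perp\otimes\cdots\otimes A_r^\perp$ is nonzero and determines every $A_j$. Except with probability $r2^{-\lambda}$, we have $\dim A_j=2\lambda v_j$ for all $j$.

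In both cases, the list spans $L$ except with probability $2^{-\lambda}$. The reader outputs $\infty$ if the span is $W$, and otherwise recovers $v$ from the dimensions of the $A_j$. This proves part 3. ∎

**Proof of Lemma 3.** Call states $\sigma_i,\sigma_j$ *consistent* if $e_{ij}(\sigma_i)=e_{ji}(\sigma_j)$. Call a pairwise consistent family of $K$ states an *execution*. By induction on the rounds, each choice of inputs and tapes gives exactly one execution. Its states are accepting exactly when the product of its inputs is nonzero.

*Claim.* Let $P$ be a set of more than $t$ seats. A family of states $\sigma_P$ causes no overflow if and only if it extends to an execution with nonzero output.

In an execution with nonzero output, no seat or output counter overflows, and every consistency counter equals its cap. Contributions are nonnegative, so no subfamily overflows.

Conversely, suppose $\sigma_P$ causes no overflow. The seat counters force its states to be accepting. We extend it in three steps.

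First, let $i,j\in P$ be distinct. Take $A=\{i\}$ and $\xi_i=e_{ij}(\sigma_i)$. The counter $(j,\xi)$ has value $1+c_{j,\xi}-\mu_\xi(\sigma_j)$. Hence $\mu_\xi(\sigma_j)=1$, and $\sigma_i,\sigma_j$ are consistent.

Second, let $j\notin P$. Take $A=P$ and $\xi_i=e_{ij}(\sigma_i)$ for $i\in P$. The counter $(j,\xi)$ has value $|P|$, so $c_{j,\xi}\ge|P|$. By the definition of the cap, some accepting state $\sigma_j$ is consistent with all of $\sigma_P$. Choose one for each $j\notin P$.

Third, let $j<j'$ lie outside $P$. Each of $\sigma_j,\sigma_{j'}$ contains a version of $p_{jj'}$ and sends its shares to $P$. The states in $P$ are accepting, so the two versions agree at $|P|\ge t+1$ points. They are therefore equal. Their constant terms show that $\sigma_j$ and $\sigma_{j'}$ also agree on $\tau_{jj'}$.

The only inconsistencies that can remain concern last-round shares sent between seats outside $P$. Replace the received values by the sent values. This changes no outgoing message and yields an execution. Its output is that of the states in $P$, which is nonzero. The claim follows.

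We now prove part 1. Condition on the seats chosen by the $n$ tokens, which are independent of the token values. A repeated seat causes overflow. Otherwise the occupied seats form a set $P$ of size $n>t$, whose complement $B$ has size at most $t$. The number of states of a seat does not depend on its input. Hence every family $\sigma_P$ with the given inputs has the same probability, and this probability does not depend on the inputs.

For a family $\sigma_P$ without overflow, define its *trace* as its output $y$ together with all its transcripts with seats in $B$. Fix a trace that occurs for some inputs, and use the claim to fix one extension $\sigma_B$.

For any inputs on $P$, the families without overflow that have this trace are exactly those for which $(\sigma_P,\sigma_B)$ is an execution with output $y$. They all have the same counter vector, since the vector of a full execution depends only on $y$, and the contribution of $\sigma_B$ is fixed.

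The number of these families is the number of tapes for which $B$ has view $\sigma_B$ and the output is $y$. By correctness and privacy of the extended protocol, this number depends on the inputs of $P$ only through their product. Summing over traces proves part 1.

Part 2 follows from the claim, because inputs with product $0$ have no extension with nonzero output.

For part 3, assume without loss of generality that $z\neq0$, and suppose $\Lambda_{n,z}=\Lambda_{n',z'}$. Add $K-n$ independent copies of $V(1)$ to a sample of $\Lambda_{n,z}$. With positive probability the states form an execution, so there is no overflow and the output counter of $z$ equals $K$. In particular, $\Lambda_{n,z}$ has outcomes without overflow. Their seat counters reveal $n$, so $n'=n$. By the claim, the event just described is impossible when the product is $z'$. This is a contradiction. ∎

We now prove the theorem. Assume $\gamma\le\frac12$, and fix a factor $M_m$ and a set $H$. Let $y=\prod_{i\in H}z_i$, and let $\nu$ be the number of nilpotent $z_i$ with $i\in H$. If $y\ne0$, then $\nu<s$ by Lemma 1.

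The number of tokens in $H$ is $n=\nu+\mathrm{Poi}(\mu)$, where

$$\frac K2<\frac{(1+2\gamma)K}{2+2\gamma}\le\mu\le\frac K{1+\gamma}<K.$$

Define

$$\delta_K=\sup_\mu\left\{\Pr\big[\mathrm{Poi}(\mu)\notin(K/2,\,K-s]\big]+\frac s{\sqrt\mu}\right\},$$

with the supremum over this range. By Chebyshev's inequality, $\delta_K\to0$. Choose an odd $K$ with $\delta_K\le\delta:=\varepsilon/(4s)$.

The laws used in step 7 form a finite family. By Lemma 3(3) and the law of large numbers, we can choose $Q$ so that $Q$ samples from any of them identify $z$ with probability at least $1-\delta$. Then choose $\lambda$ with $Q(r+1)2^{-\lambda}\le\delta$, where $r$ is the number of counters.

(*Robustness guarantee.*) The token values have product $g^{-1}y$. Except with probability $\delta$, the number of decoys lies in $(K/2,K-s]$. Condition on the tokens in this event.

If $y\ne0$, then $t<n\le K$, and the repetitions are independent samples from $\Lambda_{n,g^{-1}y}$. If $y=0$, they are samples from $\Lambda_{n,0}=\Lambda_{K,0}$. Reading the counters and identifying the law each fail with probability at most $\delta$. The server thus outputs $y$ except with probability $3\delta$. There are at most $s$ factors, and together they determine $\varphi(x_H)$.

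(*Privacy guarantee.*) Given any $n\ge1$, the value $g$ is uniform on $\Gamma$. By Lemma 2, replacing every overflowing $\mathrm{Cnt}$ by a uniform list changes the law of $S_H$ by at most $\delta$.

After this replacement, Lemma 3 shows that on the event $n>t$ the conditional law of $S_H$ depends only on $(n,g,y)$. If $y=0$, it does not depend on $n$.

If $y\ne0$, the values of $\nu$ for two inputs differ by less than $s$. By unimodality, the distance between a Poisson law and its shift by one is its largest atom, which is at most $1/\sqrt\mu$. The two laws of $n$ are therefore within $s/\sqrt\mu$.

In both cases, inputs with equal $y$ give laws of $S_H$ within $4\delta$. Summing over the independent factors gives at most $\varepsilon$.

(*Aggregation overhead.*) The choices of $K$, $Q$ and $\lambda$ do not involve $N$. There are finitely many monoids of size at most $s$, so the length is bounded by a function of $s$, $\gamma$ and $\varepsilon$. ∎

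### C. Proof of Theorem 2

Suppose $\ell$ is below the stated bound. With $k=\lfloor300\ell\rfloor+2$, we then have

$$N\ge2pk|\mathcal X|. \tag{2}$$

We regard $f$ as a function of the histogram $u\in\mathbb N^{\mathcal X}$, and identify each letter with its unit vector.

Let $P_x$ be the law of $(\kappa_0,S)$ on input $x$. Write $P\approx_jP'$ if the distance is at most $j/20$. Privacy and correctness give

$$f(x)=f(x')\ \Rightarrow\ P_x\approx_1P_{x'},\qquad\quad P_x\approx_{17}P_{x'}\ \Rightarrow\ f(x)=f(x'). \tag{3}$$

For a set $J$ of users and $w\in\mathcal X^J$, let $A_J^w$ be the operation that adds encodings of $w$ to $S$, using keys drawn afresh given $\kappa_0$. Let $R_J^w$ subtract such encodings. These operations commute and do not increase distances. Write $x[J\leftarrow w]$ for $x$ with its entries on $J$ replaced by $w$.

*Step 1: most blocks of users can be removed.* Let $E_J$ be the tuple of actual encodings on $J$. Call $J$ *removable for $x$* if $I(S;E_J\mid\kappa_0)\le1/200$ nats. Subsets of removable sets are removable.

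By Pinsker's inequality, $(\kappa_0,S,E_J)$ is then within $1/20$ of $(\kappa_0,S,E_J')$, where $E_J'$ is a fresh copy. Subtracting these encodings and adding new ones gives

$$A_J^wR_J^{x_J}P_x\approx_1P_{x[J\leftarrow w]}. \tag{4}$$

The encodings are independent given $\kappa_0$. For disjoint blocks, the mutual informations therefore sum to at most $\ell\ln2$, and at most $139\ell$ blocks are not removable. Among any $k$ disjoint blocks, one is thus removable for both of two given inputs.

*Step 2: a frequent letter can be exchanged.* We claim that, for every letter $b$,

$$f(u)=f(v),\quad u_a,v_a\ge k\quad\Longrightarrow\quad f(u-a+b)=f(v-a+b). \tag{5}$$

Arrange $u,v$ as inputs $x,x'$ whose first $k$ entries equal $a$. Among these users choose $i$ removable for both. By (3) and (4), $P_{x[i\leftarrow b]}\approx_3P_{x'[i\leftarrow b]}$. This proves (5).

*Step 3: the rule depends on bounded counters.* Identify two nonnegative integers if they are equal, or if both are at least $p$ and are congruent modulo $p$. Doing this in each coordinate gives a quotient monoid $M_0$ of $\mathbb N^{\mathcal X}$ with $(2p)^{|\mathcal X|}$ elements. We show that $f(u)$ depends only on the class $[u]\in M_0$.

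Consider histograms that differ only in the counts of two letters $a$ and $b$. Let $y_j$ be the output when $b$ occurs $j$ times. While the count of $a$ is at least $k$, (5) shows that $y_{j+1}$ is a fixed function of $y_j$. An orbit of a map on $\mathcal Y$ satisfies $y_{j+p}=y_j$ for $j\ge p$. Hence

$$u_b\ge p,\quad u_a-p\ge k\quad\Longrightarrow\quad f(u)=f(u-pa+pb). \tag{6}$$

Let $[u]=[v]$, and let $a,a'$ be most frequent letters of $u,v$. By (2), they occur at least $2pk$ times. Using (6) in reverse, move multiples of $p$ into coordinate $a$ of $u$ until all other counts are below $2p$. Do the same for $v$ and $a'$.

If $a=a'$, the resulting histograms are equal. Otherwise they differ only in coordinates $a$ and $a'$, and are joined by steps

$$(\alpha+p,\beta)\leftrightarrow(\alpha,\beta+p),\qquad \alpha,\beta\ge p,\quad \alpha+\beta\ge2pk-p\ge2k-1.$$

One of $\alpha,\beta$ is at least $k$, so every step preserves $f$ by (6). Thus $f(u)=f(v)$.

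*Step 4: equal outputs remain equal after merging.* Let $f(u)=f(v)$, with most frequent letters $a$ and $a'$. We claim that every histogram $w$ of size $p$ satisfies

$$f(u-pa+w)=f(v-pa'+w). \tag{7}$$

Arrange $u,v$ as inputs $x,x'$ whose first $2pk$ entries equal $a$ and $a'$, respectively. Split these users into $k$ blocks of size $2p$, and choose a block removable for both inputs. Split it into $J_1,J_2$, each of size $p$.

For $j=1,2$, let $A_j,R_j$ add and subtract the constant word $a$ on $J_j$. Let $A_j',R_j'$ do the same for $a'$. Put $P=P_x$ and $P'=P_{x'}$, so that $P\approx_1P'$.

By (4), $A_jR_jP\approx_1P$ and $A_j'R_j'P'\approx_1P'$. With $C=A_2R_2A_2'R_2'$, it follows that

$$A_j'R_j'P\approx_3P,\qquad CP\approx_4P. \tag{8}$$

Let $T_j=A_j'R_j$. The histograms $u+p(a'-a)$ and $u+2p(a'-a)$ have the same class in $M_0$, and so the same output. By (3) and (4), $T_1T_2P\approx_3T_2P$. Applying $A_2R_2'$ gives $T_1CP\approx_3CP$. By (8),

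$$T_1P\approx_{11}P.$$

Let $F$ add an arrangement of $w$ on $J_1$. Applying $FR_1'$ gives the middle comparison in the chain

$$P_{x[J_1\leftarrow w]}\approx_1FR_1P\approx_3FR_1A_1'R_1'P\approx_{11}FR_1'P\approx_1FR_1'P'\approx_1P_{x'[J_1\leftarrow w]}.$$

The subscripts sum to $17$, so (3) proves (7).

*Step 5: the monoid.* Let $\Omega\subseteq M_0$ be the set of classes of histograms of size $N$. Define $\bar f$ on $M_0$ to equal $f$ on $\Omega$, and a new symbol $\perp$ elsewhere. Declare $\alpha\equiv\beta$ if $\bar f(\alpha+\omega)=\bar f(\beta+\omega)$ for all $\omega\in M_0$. This relation is compatible with addition, so $M=M_0/{\equiv}$ is a commutative monoid.

Let $u,v$ have size $N$. If $[u]\equiv[v]$, then $f(u)=f(v)$. Conversely, let $f(u)=f(v)$ and let $w$ be any histogram.

If $p$ does not divide $|w|$, both $[u+w]$ and $[v+w]$ lie outside $\Omega$, because a class determines the size modulo $p$. If $|w|=p$, then $[u+w]=[u-pa+w]$ and $[v+w]=[v-pa'+w]$. By (7), these classes lie in $\Omega$ and have equal outputs. Iterating covers every size divisible by $p$.

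Hence $[u]\equiv[v]$ if and only if $f(u)=f(v)$. Mapping each letter to its class in $M$ shows that $f$ is mergeable with $(2p)^{|\mathcal X|}$ states. ∎

### D. Proof of Theorem 3

Entropies are in bits, and $h_2$ is the binary entropy function. Put $\varepsilon=10^{-3}$.

*The input distribution.* Give the first $n$ users the rows of a uniform $n\times d$ binary matrix $X$ with exactly $n/2$ ones in every column. Give one further user an independent uniform $Z\in\{0,1\}^d$. Give $\theta-n/2$ users the all-one vector, and all others the zero vector. The definition of $n$ makes this possible. Coordinate $c$ then has $\theta+Z_c$ ones.

Let $U=(\kappa_0,\dots,\kappa_N,Z,S)$. The matrix $X$ is independent of the keys and of $Z$, so

$$H(X\mid U)\ge H(X)-\ell\ge d\big(n-\log_2(n+1)\big)-\ell.$$

Each row $X_j$ is uniform on $\{0,1\}^d$. Therefore

$$\sum_{j=1}^nI(X_j;U)\le nd-H(X\mid U)\le\ell+d\log_2(n+1). \tag{9}$$

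Fix $j\le n$ and put $a=X_j$. It suffices to prove $I(a;U)\ge d/10$.

*What privacy hides.* Let $V=(\kappa_0,\kappa_j,S)$, and let $O=(a,(Z_c)_{c:a_c=1})$. In a coordinate with $a_c=0$, user $j$ can only bring the count to $\theta+Z_c$ or $\theta+Z_c+1$, and $\psi$ is constant on these values. Thus $O$ determines the residual rule for the colluder $j$.

By privacy, $(Z,O,V)$ is within $\varepsilon$ of a triple with the same law of $(Z,O)$ in which $Z$ and $V$ are independent given $O$. Couple the two triples so that they differ with probability at most $\varepsilon$, and condition on whether they differ. Since $H(Z\mid O)=d/2$, this gives

$$H(Z\mid O,V)\ge d/2-\varepsilon d-h_2(\varepsilon). \tag{10}$$

*What a substitute row reveals.* Let $X^*$ be a conditionally independent copy of $X$ given $U$, and put $b=X_j^*$. The pair $(X^*,U)$ has the law of $(X,U)$. Hence

$$S-E_j(b,\kappa_j)+E_j(0,\kappa_j)$$

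is the sum in a genuine run, on an input independent of the keys, with $\theta+Z_c-b_c$ ones in coordinate $c$.

Decoding this sum succeeds with probability at least $1-\varepsilon$. Since $\psi(\theta-1)\neq\psi(\theta)$, success reveals $Z_c$ whenever $b_c=1$. Let $\beta d$ be the expected number of coordinates with $a_c=b_c=0$. Conditioning on the success indicator gives

$$H(Z\mid O,V,b)\le\beta d+\varepsilon d+h_2(\varepsilon). \tag{11}$$

*Combining the bounds.* The triple $(Z,O,V)$ is a function of $(U,a)$. Hence

$$I(Z;b\mid O,V)\le I(b;U,a)=I(b;U)=I(a;U).$$

By (10) and (11),

$$I(a;U)\ge(\tfrac12-\beta-2\varepsilon)d-2h_2(\varepsilon).$$

Since $h_2(10^{-3})<0.012$, this exceeds $d/10$ when $\beta\le0.36$.

Suppose instead that $\beta>0.36$. The bits $a_c,b_c$ are uniform, so their probability of agreeing, averaged over $c$, is $2\beta$. The coordinates of $a$ are independent. By data processing and concavity of $h_2$,

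$$I(a;U)\ge I(a;b)\ge\sum_cI(a_c;b_c)\ge d\big(1-h_2(0.72)\big)>d/10.$$

Substituting in (9) proves the theorem. ∎

*The efficient attack of Remark 2.* Let $d=1$ and $\eta=(\ell+\log_2(n+1))/n$. By (9), some $j$ has $I(a;U)\le\eta$. By Pinsker's inequality, the laws of $U$ given $a=0$ and given $a=1$ are within $\sqrt{2\eta}$.

Decoding $S-E_j(1,\kappa_j)+E_j(0,\kappa_j)$ recovers $Z$ with probability at least $1-\varepsilon$ when $a=1$. Success is determined by $U$. The same computation therefore succeeds with probability at least $1-\varepsilon-\sqrt{2\eta}$ when $a=0$, although the residual rule is then independent of $Z$.

### E. Proof of Theorem 4

We may identify letters with the same image under $\varphi$, so $|\mathcal X|\le s$. Work in one factor $M_m$. Let $\mathcal X_0$ be the set of letters with nilpotent image. For $u\in\mathbb N^{\mathcal X_0}$, let $\chi(u)\in M_m$ be the corresponding product. By Lemma 1, $\chi(u)\ne0$ implies that all entries of $u$ are below $s$.

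Use one group coordinate in $\Gamma$ and $Q$ repetitions of a counter system. The system has one counter for each $a\in\mathcal X_0$ and one *label counter*, all with cap $s-1$. Number the nonzero elements of $M_m$ by distinct integers in $\{0,\dots,s-1\}$.

A user with invertible input puts it in the group coordinate. A user with input $a\in\mathcal X_0$ adds $1$ to counter $a$ in every repetition.

In addition to encoding its own input, the anchor draws a uniform $\rho\in\Gamma$ and multiplies the group coordinate by $\rho^{-1}$. In each repetition, it draws a fresh uniform $u\in\{0,\dots,s-1\}^{\mathcal X_0}$ and acts as follows.

- If $\chi(u)=0$, it adds $s$ to the label counter, forcing overflow.
- Otherwise it adds $s-1-u_a$ to each counter $a$, and adds the number assigned to $\rho\chi(u)$ to the label counter.

All counter vectors are encoded by $\mathrm{Cnt}$ with parameter $\lambda'$.

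(*Privacy guarantee.*) Let $H$ contain the anchor. Let $y$ be its product in $M_m$, and let $v$ be its histogram on $\mathcal X_0$. The group coordinate $g$ is uniform and satisfies $\rho\chi(v)=g^{-1}y$.

A repetition avoids overflow exactly when $u=v+w$ for some $w\ge0$ with $y\chi(w)\ne0$. Every such $w$ occurs with probability $s^{-|\mathcal X_0|}$. The counters then show exactly $w$ and the label $g^{-1}y\chi(w)$.

Thus the joint law of $g$ and the values $\langle\cdot\rangle$ depends only on $y$. By Lemma 2, inputs with equal $y$ give sums within distance $2Q2^{-\lambda'}$.

(*Robustness guarantee.*) If some repetition shows $w=0$, the server outputs $g$ times its label. Otherwise it outputs $0$. Take $Q=\lambda's^{|\mathcal X|}$. If $y\ne0$, the value $w=0$ is missed with probability at most $e^{-\lambda'}$. If $y=0$, every repetition overflows. Reading the counters fails with probability at most $Q(|\mathcal X|+2)2^{-\lambda'}$.

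(*Aggregation overhead.*) Choosing $\lambda'=O(\lambda+|\mathcal X|\log(2s))$ makes both errors, summed over all factors, at most $2^{-\lambda}$. Each counter system has $\dim W\le(2s\lambda')^{|\mathcal X|+1}$ and uses $\dim W\,(\dim W+\lambda')$ bits. There are at most $sQ$ systems and $s$ group coordinates. The total length is $(2s\lambda)^{O(|\mathcal X|)}$. ∎
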